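\documentclass[12pt,runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{Online Packet Allocation With Time Discounts:\\ Exact Competitive Ratios Under Arbitrary Round Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Packet Allocation With Time Discounts}
\institute{}
\maketitle

\begin{abstract}
We study the online allocation of packets that retain at most a $\lambda$ fraction of their value from one round to the next.
Deadlines and individual decay rates are hidden, and each round reveals an arbitrary downward-closed family of packet sets that may be allocated together.

For every $\lambda\in(0,1)$, we determine the best competitive ratio of a randomized algorithm against an oblivious adversary in this model.
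With $\theta=\arccos\sqrt\lambda$ and $K=\lfloor\pi/\theta\rfloor$, it equals
\[
\left(1+\lambda^{K/2}\,\frac{\sin((K-1)\theta/2)}{\sin((K+1)\theta/2)}\right)^{-1},
\]
and an adversary gains nothing from using more than $K$ rounds.
We also characterize the optimal ratio for every known discount schedule, for both indivisible and divisible packets.
For vertex-weighted bipartite matching with batch arrivals, this gives the optimal fractional ratio at every discount rate, and the optimal randomized integral ratio for $\lambda\le1/4$.
\end{abstract}

\section{Introduction}
An allocator that is paid for serving requests usually prefers to be paid early.
Gafni and Yaish~\cite{GY} brought this preference into the competitive analysis of packet scheduling, by multiplying the value of every waiting packet by a discount factor $\lambda$ in each round.
For one packet per round and known deadlines, they found the optimal deterministic ratio when $\lambda\lesssim0.77$.
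They also proposed a broader principle: discounting takes the force out of long adversarial sequences, and should therefore make other online problems tractable.
Among their open directions are packet-specific discounts and applications beyond packet scheduling.

We examine this principle in a general allocation problem.
In each round, the allocator learns which sets of packets can be served together.
These may be the sets that fit in a block, the sets that can be matched to a batch of arriving servers, or the subsets of a few candidate blocks assembled by third parties.
Each packet decays at its own pace and may expire without warning.
The allocator knows only that every value shrinks at least as fast as the common discount.
This leads to the following question:
\begin{quote}
\emph{Exactly how much is a time discount worth to an online allocator, and for how many rounds can an adversary still do harm?}
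\end{quote}

\subsection{Our Contributions}
We answer both parts for arbitrary downward-closed round constraints and an oblivious adversary.
As in~\cite{GY}, competitive ratios are at most $1$, so upper bounds are impossibility results.
Table~\ref{tab:ratios} lists some values.

\begin{table}
\centering
\caption{Optimal competitive ratios under arbitrary round constraints. The last column omits lower-order terms.}
\label{tab:ratios}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccc}
\toprule
 & $\lambda=1/4$ & $\lambda=1/2$ & $\lambda\to1$\\
\midrule
Indivisible, deterministic & $4/5$ & $2/3$ & $\frac12+\frac14(1-\lambda)$\\
Indivisible, randomized & $8/9$ & $4/5$ & $\frac12+\frac\pi8\sqrt{1-\lambda}$\\
Divisible & $8/9$ & $2\sqrt2-2$ & $1-\frac1e+(0.301\ldots)\sqrt{1-\lambda}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Model, Technique, and Results}
Our algorithms maximize the current revenue plus a logarithmic barrier for each packet.
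The strength of the barrier depends on what the packet has earned so far.
It is chosen to make the packet's constraint in a primal-dual analysis tight, whichever round the optimum uses for it.
Tightness makes the history of a packet telescope into a single sum, and the same sum gives the value of a hard instance.
The algorithm and the upper bound therefore match for every discount schedule.

Our main results are as follows.
\begin{itemize}
\item \emph{Indivisible packets.}
Theorems~\ref{thm:upper} and~\ref{thm:rbar} determine the optimal randomized ratio for every known discount schedule.
For a constant rate $\lambda\in(0,1)$, Theorem~\ref{thm:closed} gives the formula in the abstract.
Its first two pieces are
\[
1-\frac{\lambda}{(1+\sqrt\lambda)^2}\quad\text{for }\lambda\le\tfrac14,
\qquad\qquad
\frac{2}{2+\lambda}\quad\text{for }\tfrac14\le\lambda\le\tfrac12 .
\]

\item \emph{Divisible packets.}
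Theorems~\ref{thm:divupper} and~\ref{thm:dbar} determine the optimal ratio under convex downward-closed constraints, again for every known schedule.
A deterministic algorithm attains it, and the upper bound already holds for unweighted fractional bipartite matching with batch arrivals.

\item \emph{Matching, blocks, and AdWords.}
The two ratios coincide for $\lambda\le1/4$.
In that range this settles randomized integral vertex-weighted matching with batch arrivals (Corollary~\ref{cor:matching}).
For every $\lambda$, the divisible ratio is the limiting optimal randomized ratio for scheduling with hidden deadlines and large blocks of varying size, and for batched AdWords with small bids (Corollary~\ref{cor:round}).
\end{itemize}

Our randomized guarantee also applies to the single-slot problem of~\cite{GY}, even with hidden deadlines and packet-specific discounts.
Our upper bounds use richer constraints, so they do not close the gaps left in that problem.

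\subsubsection*{A General Lesson}
In our model the principle of~\cite{GY} takes an exact form.
The hardest indivisible instances have $\lfloor\pi/\arccos\sqrt\lambda\rfloor$ rounds.
Two rounds suffice up to $\lambda=1/4$, three suffice up to $\lambda=1/2$, and the $k$-th round starts to help the adversary at $\lambda=\cos^2(\pi/k)$.
A mild discount also has a disproportionate effect.
It improves the optimal randomized ratio by order $\sqrt{1-\lambda}$, while the deterministic ratio improves only by order $1-\lambda$.

\subsection{Related Work}
Packet scheduling with deadlines was introduced by Hajek~\cite{Hajek} and Kesselman et al.~\cite{Kesselman}.
Without discounting, the optimal deterministic ratio is the inverse of the golden ratio~\cite{Vesely}, and randomization achieves $1-1/e$~\cite{Chin}.
Bienkowski et al.~\cite{Queue} consider variants with hidden expiration times.
With discounting, Gafni and Yaish~\cite{GY} show that the greedy rule has ratio $1/(1+\lambda)$, and give a randomized guarantee of $(1-e^{-\lambda})/\lambda$ for known deadlines.
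At $\lambda=1/2$ this is about $0.787$, against our $0.8$.
For $\lambda$ near $0$ or $1$, their guarantee is the larger one.

For undiscounted online matching, the ratio $1-1/e$ is due to Karp, Vazirani, and Vazirani~\cite{KVV}.
It extends to vertex weights~\cite{AGKM} and to AdWords with small bids~\cite{MSVV}.
Under arbitrary round constraints, the guarantee $1/2$ follows from the classical analysis of the greedy algorithm~\cite{FNW}.
We claim no novelty for these undiscounted values.
We use the standard primal-dual device of splitting each gain between a packet and a round~\cite{BJN,DJK}.

The closest work in technique is that of Feng and Niazadeh~\cite{FN}, which extends the two-stage results of~\cite{FNS}.
For undiscounted fractional matching with a known number $T$ of batches, they obtain the optimal ratio $1-(1-1/T)^T$.
We take from them the idea of solving a regularized convex program in every round, and our divisible upper bound uses nested random instances in the style of~\cite{KVV,FN}.
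Their regularizers are polynomials indexed by the number of remaining rounds.
Ours depend on each packet's history and require no horizon.
Their matching bound is the special case of Theorems~\ref{thm:divupper} and~\ref{thm:dbar} with a flat schedule of length $T$.
They obtain integral algorithms under a large-capacity assumption, which our Theorem~\ref{thm:rbar} does not need.

Han et al.~\cite{Han} give exact ratios for edge-weighted matching of decaying demand to a fixed supply.
In their model supply can be saved for later, so decay makes the problem harder.
In ours the capacity of a round is lost if unused, and decay makes the problem easier.

\section{Model}
A \emph{discount schedule} is a sequence $\delta_1\ge\delta_2\ge\dots>0$, either infinite or of finite length at least two.
The allocator knows it.
The main example is the \emph{constant rate} $\delta_t=\lambda^{t-1}$.

\begin{definition}[Instance]
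An instance has finitely many rounds, no more than the length of the schedule, and finitely many packets.
Packet $j$ is released in round $r_j$ and has a present value $v_j(t)\ge0$ in each round $t\ge r_j$, where
\begin{equation}\label{eq:promise}
v_j(t)/\delta_t\ \text{ is non-increasing in } t .
\end{equation}
Round $t$ has a nonempty family $\F_t$ of sets of released packets, closed under taking subsets.
\end{definition}

In round $t$, the allocator sees $\F_t$ and the current values of the released packets.
It learns nothing about later values, families, or arrivals, or about when the instance ends.
It then allocates a set $S_t\in\F_t$ of packets that it has not allocated before.
Its utility is $\sum_t\sum_{j\in S_t}v_j(t)$.
A deadline is modeled by a value dropping to zero, where it stays by~\eqref{eq:promise}.
A released packet is \emph{pending} if it is unallocated and has positive value.

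Two special cases will recur.
In \emph{block scheduling}, $\F_t$ consists of all sets of at most $B_t$ released packets.
In \emph{matching with batch arrivals}, the packets are offline vertices, a batch of online vertices arrives in each round, and $\F_t$ consists of the sets that can be matched into the batch.

In the \emph{divisible} case, round $t$ instead reveals a nonempty compact convex downward-closed set $X_t$ of nonnegative vectors indexed by the released packets.
The allocator picks $x(t)\in X_t$, subject to $\sum_t x_j(t)\le1$ for every $j$, and earns $\sum_t\sum_j v_j(t)x_j(t)$.

\begin{definition}[Competitive Ratio]
The competitive ratio $R_{ALG}$ is the infimum, over instances with a positive optimum, of the expected utility of $ALG$ divided by the optimal offline utility.
The adversary is oblivious: the instance is fixed before the algorithm draws its random bits.
\end{definition}

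Our bounds are stated in terms of the following sequences.

\begin{definition}[Profiles]
A \emph{profile} with $k$ rounds is a sequence $1=n_1\ge\dots\ge n_k>n_{k+1}=0$, where $k$ is at most the length of the schedule.
Write $x_i=1-n_{i+1}/n_i$ and $W(n)=\sum_{i=1}^k\delta_i(n_i-n_{i+1})$.
Taking infima over all profiles, let
\[
\Gamma=\inf_n\frac{\sum_{i=1}^k\delta_i(n_i-n_{i+1})\,n_i}{W(n)},
\qquad
\Delta=\inf_n\left(1-\frac{\delta_kn_k\sum_{i<k}x_i}{W(n)}\right).
\]
\end{definition}
The profile $(1,\frac12,0)$ shows that $\Gamma<1$ and $\Delta<1$.

\section{The Indivisible Case}
We show that the optimal ratio is $\Gamma$, and then compute it for a constant rate.
We begin with the upper bound.

\begin{theorem}[Indivisible Upper Bound]\label{thm:upper}
For every schedule, every randomized algorithm for arbitrary downward-closed families has $R_{ALG}\le\Gamma$.
This holds even if all packets are released in round $1$ and have $v_j(t)=\delta_t$.
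\end{theorem}

\begin{proof}
By continuity it suffices to consider a profile with rational entries.
Write $x_i=q_i/M$ with integers $q_i$ and $M$.
We build a random instance with $N$ packets, all initially \emph{live}.

In round $i$, each live packet receives an independent uniform label in $\mathbb Z_M$.
For $s\in\mathbb Z_M$, the candidate block $C_{i,s}$ consists of the live packets with a label among the $q_i$ residues $s,s+1,\dots,s+q_i-1$.
The family $\F_i$ consists of all subsets of candidate blocks.
An independent uniform $s_i\in\mathbb Z_M$ is then drawn, and the packets of $C_{i,s_i}$ stop being live.
None of these choices depends on the algorithm.

The sets $C_{i,s_i}$ are disjoint and have expected sizes $N(n_i-n_{i+1})$.
Hence the expected optimum is at least $N\,W(n)$.

Let $A_i$ be the expected number of live packets that the algorithm has not allocated before round $i$, and let $u_i$ be the expected number that it allocates in round $i$.
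Given the past, the number of unallocated packets in each candidate block is binomial, with success probability $x_i$ and standard deviation at most $\sqrt N$.
Summing the expected absolute deviations of the $M$ blocks gives
\[
u_i\le x_iA_i+M\sqrt N .
\]
Every live packet lies in exactly $q_i$ candidate blocks, so it stays live with probability $1-x_i$ whatever the labels and the algorithm's choice are.
Therefore $A_{i+1}=(1-x_i)(A_i-u_i)$.

Set $w_{k+1}=0$ and $w_i=x_i\delta_i+(1-x_i)^2w_{i+1}$.
Backward induction gives $w_i\le\delta_i$, so the coefficient of $u_i$ below is nonnegative, and
\begin{align*}
\delta_iu_i+w_{i+1}A_{i+1}
&=\bigl(\delta_i-(1-x_i)w_{i+1}\bigr)u_i+(1-x_i)w_{i+1}A_i\\
&\le w_iA_i+\delta_1M\sqrt N .
\end{align*}
Summing over $i$, the expected utility of the algorithm is at most $w_1N+k\delta_1M\sqrt N$, where
\[
w_1=\sum_i\delta_ix_in_i^2=\sum_i\delta_i(n_i-n_{i+1})n_i .
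\]
That utility is also at least $R_{ALG}\,N\,W(n)$.
Let $N\to\infty$ and take the infimum over profiles.
\qed
\end{proof}

\subsection{The $RBAR$ Randomized Allocation Algorithm}
For each pending packet, the algorithm keeps two numbers.
The first, $n_j$, is the product of the conditional probabilities with which the packet was passed over in the current run.
The second, $a_j$, is an account of its earnings in those rounds.

\begin{definition}[$RBAR$]
On release of packet $j$, set $n_j=1$ and $a_j=0$.
In round $t$, let
\[
b_j=a_j+(n_j-\Gamma)v_j(t)
\]
for each pending packet.
Choose a distribution over the sets of pending packets in $\F_t$ whose vector of marginals $x$ maximizes
\begin{equation}\label{eq:program}
\sum_j\left(v_j(t)x_j+\frac{b_j}{n_j}\ln(1-x_j)\right),
\end{equation}
and allocate a set drawn from it.
Define the \emph{price} $p_j=b_j/(n_j(1-x_j))$.
If $b_j=0$, the logarithmic term is omitted and $p_j=0$.
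For each pending packet that was not allocated, update
\[
(a_j,\ n_j)\ \leftarrow\ \bigl(a_j+n_jx_jp_j,\ n_j(1-x_j)\bigr).
\]
\end{definition}

A packet with $x_j=1$ is allocated, so pending packets always have $n_j>0$.
We next show that $b_j\ge0$.
This makes~\eqref{eq:program} concave, with a maximizer that has $x_j<1$ whenever $b_j>0$.

\begin{lemma}\label{lem:account}
If packet $j$ is pending at the start of round $t$, then $b_j\ge0$.
If $b_j=0$, then $a_j\ge\Gamma v_j(\tau)$ for every later round $\tau$.
\end{lemma}

\begin{proof}
Write $r=r_j$ and $v_i=v_j(i)$.
We first claim that every profile with $k\ge r$ rounds and $n_r=1$ satisfies
\begin{equation}\label{eq:sum}
\sum_{i=r}^kv_i(n_i-n_{i+1})(n_i-\Gamma)\ge0 .
\end{equation}
The terms $\delta_i(n_i-n_{i+1})(n_i-\Gamma)$ have a nonnegative sum, by the definition of $\Gamma$.
Since $n_i$ is non-increasing, no positive term comes after a negative one.
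Thus all their prefix sums are nonnegative.
The multipliers $v_i/\delta_i$ are nonnegative and non-increasing, so summation by parts gives~\eqref{eq:sum}.

Now argue by induction on $t$, and let $n_i,a_i,b_i$ denote the packet's quantities at the start of round $i$.
The update rule gives
\[
n_{i+1}a_{i+1}=n_{i+1}a_i+(n_i-n_{i+1})b_i=n_ia_i+v_i(n_i-n_{i+1})(n_i-\Gamma).
\]
Telescoping,
\[
n_tb_t=\sum_{i=r}^{t-1}v_i(n_i-n_{i+1})(n_i-\Gamma)+v_tn_t(n_t-\Gamma).
\]
This is the left side of~\eqref{eq:sum} for the profile that ends in round $t$, so $b_t\ge0$.

Suppose $b_t=0$, that is, $a_t=(\Gamma-n_t)v_t$.
Extend the profile by $n_{t+1}=\dots=n_\tau=\nu$, where $0<\nu\le n_t$.
Then~\eqref{eq:sum} becomes $\nu\bigl(a_t+v_\tau(\nu-\Gamma)\bigr)\ge0$.
Divide by $\nu$ and let $\nu\to0$.
\qed
\end{proof}

\begin{theorem}\label{thm:rbar}
For every schedule and arbitrary downward-closed families, $R_{RBAR}\ge\Gamma$.
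\end{theorem}

\begin{proof}
Fix an instance and an optimal allocation $(S_t^*)$ that uses only packets of positive value.
When $RBAR$ allocates $j$ in round $t$, credit $\alpha_j=p_j(t)$ to the packet and $v_j(t)-p_j(t)$ to the round.
Let $\alpha_j=0$ if $j$ is never allocated.
By Lemma~\ref{lem:account}, $\alpha_j\ge0$.

Condition on the history before round $t$.
The pending members of $S^*_t$ form a feasible set, and the gradient of~\eqref{eq:program} at its maximizer is $v(t)-p(t)$.
First-order optimality bounds the expected credit of the round:
\[
\sum_{j\text{ pending}}\bigl(v_j(t)-p_j(t)\bigr)x_j(t)\ \ge\sum_{j\in S_t^*\text{ pending}}\bigl(v_j(t)-p_j(t)\bigr).
\]
It therefore suffices to show, for each $\tau$ and each $j\in S^*_\tau$, that $\E[Y]\ge\Gamma v^*$, where $v^*=v_j(\tau)$ and
\[
Y=\alpha_j+\mathbf 1[j\text{ is pending at the start of round }\tau]\,\bigl(v^*-p_j(\tau)\bigr).
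\]
Note that $\tau$ and $v^*$ are not random, because the adversary is oblivious.

Consider a history $h$ after which $j$ is pending at the start of round $t\le\tau$, and drop the index $j$ from its current quantities.
We prove by backward induction on $t$ that
\begin{equation}\label{eq:induction}
\E[Y\mid h]\ge\frac{\Gamma v^*-a}{n}.
\end{equation}
If $t=\tau$, then
\[
\E[Y\mid h]\ge xp+v^*-p=v^*-\frac bn=\frac{\Gamma v^*-a}{n}.
\]
Suppose $t<\tau$ and $x<1$.
With probability $x$ the packet is allocated and $Y=p$.
In every other outcome it remains pending with the same updated pair of numbers, whichever other packets were allocated.
Hence
\[
\E[Y\mid h]\ge xp+(1-x)\,\frac{\Gamma v^*-a-nxp}{n(1-x)}=\frac{\Gamma v^*-a}{n}.
\]
Finally, if $t<\tau$ and $x=1$, then $b=0$ and $Y=0$.
The right side of~\eqref{eq:induction} is nonpositive by Lemma~\ref{lem:account}.

At release, $n=1$ and $a=0$, so~\eqref{eq:induction} gives $\E[Y]\ge\Gamma v^*$.
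\qed
\end{proof}

\subsection{The Ratio for a Constant Discount Rate}
For $\lambda\in(0,1)$, let $\theta=\arccos\sqrt\lambda$ and $K=\lfloor\pi/\theta\rfloor\ge2$.
For $2\le k\le K$, let
\[
g_k=\lambda^{k/2}\,\frac{\sin((k-1)\theta/2)}{\sin((k+1)\theta/2)} .
\]

\begin{theorem}\label{thm:closed}
For the schedule $\delta_t=\lambda^{t-1}$ of length $T\in\{2,3,\dots,\infty\}$, with $0<\lambda<1$,
\[
\Gamma=\frac1{1+g_{\min\{T,K\}}} .
\]
\end{theorem}

\begin{proof}
The infinite case follows from the finite ones by taking the infimum over $T$, so let $T$ be finite.
Put $c=\cos\theta=\sqrt\lambda$.
For a number $\gamma$ and a profile with $k$ rounds, substitute $f_i=c^{i-1}(n_i-\gamma)$ to get
\[
F:=\sum_{i=1}^k\lambda^{i-1}(n_i-n_{i+1})(n_i-\gamma)=\sum_{i=1}^k\left(f_i^2-\frac{f_if_{i+1}}c\right).
\]
Here $f_1=1-\gamma$ and $f_{k+1}=-c^k\gamma$.
The profile has ratio $\gamma$ in the definition of $\Gamma$ exactly when $F=0$.

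The partial derivatives of $F$ in $f_2,\dots,f_k$ vanish exactly when $f_{i-1}+f_{i+1}=2cf_i$ for $2\le i\le k$.
The solutions of this recurrence are
\begin{equation}\label{eq:wave}
f_i=A\sin\psi_i+B\cos\psi_i,\qquad\psi_i=\left(\tfrac{k+1}2-i\right)\theta .
\end{equation}
Define $f_0$ by the same formula.
For such a solution the sum telescopes:
\begin{equation}\label{eq:value}
F=\frac1{2c}\sum_{i=1}^kf_i(f_{i-1}-f_{i+1})=\frac{f_0f_1-f_kf_{k+1}}{2c}=\frac{AB\sin(k\theta)}c .
\end{equation}

\paragraph{Part I: Each Value $1/(1+g_k)$ Is Attained.}
Let $2\le k\le\min\{T,K\}$ and $\gamma=1/(1+g_k)$.
Take $B=0$, and choose $A>0$ so that $f_1=1-\gamma$.
The definition of $g_k$ gives $f_{k+1}=-c^k\gamma$.
So $n_i=\gamma+c^{1-i}f_i$ has $n_1=1$ and $n_{k+1}=0$.
For $1\le i\le k$ we have $|\psi_i|<\pi/2$, and therefore
\[
n_i-n_{i+1}=c^{-i}(cf_i-f_{i+1})=Ac^{-i}\sin\theta\cos\psi_i>0 .
\]
Thus $n$ is a profile, and its ratio is $\gamma$ by~\eqref{eq:value}.

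\paragraph{Part II: The Minimum Has This Form.}
Profiles padded with zeros to length $T$ form a compact set on which $W\ge\lambda^{T-1}$, so a minimizer exists.
Take $\gamma=\Gamma$.
Then $F\ge0$ on all profiles, and $F=0$ at the minimizer.

As in Lemma~\ref{lem:account}, the terms $\lambda^{i-1}(n_i-n_{i+1})(n_i-\Gamma)$ of the minimizer have nonnegative prefix sums, so their suffix sums are nonpositive.
Deleting a round with $n_i=n_{i+1}$ multiplies a suffix by $1/\lambda$, and hence yields another minimizer.
We may thus assume that $n_1>\dots>n_k>0$.
Since $\Gamma<1$, we have $k\ge2$.

The minimizer is now an interior point in the variables $f_2,\dots,f_k$.
It satisfies~\eqref{eq:wave}, and the Hessian of $F$ is positive semidefinite.
The Hessian is the tridiagonal matrix of order $k-1$ with diagonal entries $2$ and adjacent entries $-1/c$.
Its least eigenvalue is $2-2\cos(\pi/k)/c$.
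It follows that $k\theta\le\pi$, so $k\le K$.

Since $f_1>0$ and $n_k<1$, we have $f_k<f_1$, which rules out $A=0$.
By~\eqref{eq:value}, either $B=0$ or $k\theta=\pi$.
In the second case, $f_{k+1}=-f_1$ and $\sin((k-1)\theta/2)=\sin((k+1)\theta/2)$.
In both cases,
\[
\frac{1-\Gamma}{c^k\Gamma}=\frac{f_1}{-f_{k+1}}=\frac{\sin((k-1)\theta/2)}{\sin((k+1)\theta/2)},
\]
so $\Gamma=1/(1+g_k)$.

\paragraph{Part III: $g_k$ Is Non-decreasing.}
Let $2\le k<K$ and $C=\cos((2k+1)\theta/2)$.
The product-to-sum formula and the identity $\cos(3\theta/2)=(2c-1)\cos(\theta/2)$ give
\[
\frac{g_{k+1}}{g_k}=\frac{c\,(\cos(\theta/2)-C)}{\cos(3\theta/2)-C}=1+\frac{(1-c)(\cos(\theta/2)+C)}{\cos(3\theta/2)-C}.
\]
The denominator is positive.
Since $(k+1)\theta\le\pi$, we have $C\ge-\cos(\theta/2)$, with equality only if $(k+1)\theta=\pi$.
Hence $g_{k+1}\ge g_k$, and Parts I and II give the theorem.
\qed
\end{proof}

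In particular, $g_2=\lambda/(1+2\sqrt\lambda)$ and $g_3=\lambda/2$.
As $\lambda\to1$, we have $\sin\theta=\sqrt{1-\lambda}$ and $K\theta=\pi-O(\theta)$.
The ratio of sines in $g_K$ is then $1+O(\theta^2)$, and $\lambda^{K/2}=1-\pi\theta/2+O(\theta^2)$.
For an unbounded horizon this gives
\[
\Gamma=\frac12+\frac\pi8\sqrt{1-\lambda}+O(1-\lambda).
\]

\section{The Divisible Case}
We now show that the optimal ratio for divisible packets is $\Delta$.
Proofs omitted from this section appear in Appendix~\ref{app:proofs}.

\begin{theorem}[Divisible Upper Bound]\label{thm:divupper}
For every schedule, every randomized algorithm for matching with batch arrivals, fractional or integral, has $R_{ALG}\le\Delta$, even if $v_j(t)=\delta_t$ for all $j$.
The same bound holds for block scheduling with hidden deadlines and varying block sizes.
\end{theorem}

\begin{proof}
Fix a rational profile and an $N$ for which every $Nn_i$ is an integer.
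Put $N$ packets in a uniformly random hidden order.
In round $i$, a batch of $N(n_i-n_{i+1})$ vertices arrives, each adjacent to the first $Nn_i$ packets.
For block scheduling, let the batch size be the block size, and let all other packets have expired.
In either case, the offline allocation that serves each packet in its last eligible round earns $N\,W(n)$.

Let $u_i\le N(n_i-n_{i+1})$ be the expected amount that the algorithm allocates in round $i$.
Given everything it has seen by then, each eligible packet is still eligible in round $k$ with probability $n_k/n_i$.
Hence $u_k\le Nn_k-\sum_{i<k}u_in_k/n_i$, and the expected utility is at most
\[
\delta_kNn_k+\sum_{i<k}u_i\left(\delta_i-\delta_k\frac{n_k}{n_i}\right)\le N\left(W(n)-\delta_kn_k\sum_{i<k}x_i\right).
\]
The inequality holds because the coefficient of each $u_i$ is nonnegative.
Divide by $N\,W(n)$ and take the infimum over profiles.
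\qed
\end{proof}

\subsection{The $DBAR$ Deterministic Allocation Algorithm}

\begin{definition}[$DBAR$]
Let $\varepsilon=1-\Delta>0$, and set $a_j=0$ on release of packet $j$.
In round $t$, consider the released packets of positive value, and let $b_j=a_j+\varepsilon v_j(t)$.
Allocate a vector $x\in X_t$, supported on these packets and with every $x_j<1$, that maximizes
\[
\sum_j\bigl(v_j(t)x_j+b_j\ln(1-x_j)\bigr).
\]
Set $p_j=b_j/(1-x_j)$ and update $a_j\leftarrow a_j+x_jp_j$.
\end{definition}

A maximizer exists because $X_t$ is compact and each $b_j$ is positive.
The program does not impose the constraints $\sum_tx_j(t)\le1$.
We show that the barrier enforces them.

\begin{theorem}\label{thm:dbar}
For every schedule and all compact convex downward-closed sets $X_t$, the allocation of $DBAR$ is feasible, and $R_{DBAR}\ge\Delta$.
\end{theorem}

\begin{proof}
Let $a_j(t)$ be the account at the start of round $t$.
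The update rule gives
\begin{equation}\label{eq:tight}
p_j(t)=a_j(t+1)+\varepsilon v_j(t).
\end{equation}

\paragraph{Part I: Feasibility.}
Fix a packet and index its quantities by the round, with $x_i=0$ before its release round $r$.
Let $t$ be a round with $x_t>0$.
Define a profile with $t$ rounds by $n_i=\prod_{s<i}(1-x_s)$ for $i\le t$.
For $r\le i<t$, equation~\eqref{eq:tight} gives
\[
n_{i+1}a_{i+1}=n_{i+1}(p_i-\varepsilon v_i)=n_ia_i+\varepsilon v_i(n_i-n_{i+1}).
\]
Telescoping, and then using~\eqref{eq:promise} and the definition of $\Delta$,
\[
n_tb_t=\varepsilon\left(\sum_{i=r}^{t-1}v_i(n_i-n_{i+1})+v_tn_t\right)\ge\frac{v_t}{\delta_t}\,\varepsilon W(n)\ge v_tn_t\sum_{i<t}x_i .
\]
Decreasing this packet's allocation stays within $X_t$, so optimality gives $p_t\le v_t$.
Therefore $1-x_t=b_t/p_t\ge b_t/v_t\ge\sum_{i<t}x_i$.

\paragraph{Part II: Utility.}
Let $y$ be an optimal offline allocation, supported on positive values.
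First-order optimality in round $t$ gives
\[
\sum_j\bigl(v_j(t)-p_j(t)\bigr)x_j(t)\ge\sum_j\bigl(v_j(t)-p_j(t)\bigr)y_j(t).
\]
The final account of packet $j$ is $\sum_tp_j(t)x_j(t)$.
Accounts never decrease and $\sum_ty_j(t)\le1$, so it is at least $\sum_ta_j(t+1)y_j(t)$.
Adding these inequalities and using~\eqref{eq:tight},
\[
\sum_{t,j}v_j(t)x_j(t)\ge\sum_{t,j}\bigl(v_j(t)-p_j(t)+a_j(t+1)\bigr)y_j(t)=\Delta\sum_{t,j}v_j(t)y_j(t).
\]
\qed
\end{proof}

For a flat schedule of length $T$, the quantity $1-\Delta$ is the maximum of $\bigl(\sum_{i<T}x_i\bigr)\prod_{i<T}(1-x_i)$.
By the AM--GM inequality it equals $(1-1/T)^T$, in agreement with~\cite{FN}.
For a constant rate we have the following.

\begin{proposition}\label{prop:delta}
Consider the infinite schedule $\delta_t=\lambda^{t-1}$.
If $\lambda(1+\sqrt\lambda)\le1$, that is, $\lambda\lesssim0.5698$, then $\Delta=1-\lambda/(1+\sqrt\lambda)^2$.
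As $\lambda\to1$,
\[
\Delta=1-\frac1e+(\kappa+o(1))\sqrt{1-\lambda},
\qquad
\kappa=\frac{\sqrt2}{e}\int_0^1\sqrt{1-e^{-u}}\,du\approx0.3017 .
\]
\end{proposition}

\subsection{Consequences for Integral Problems}

\begin{corollary}\label{cor:matching}
For a constant rate $0<\lambda\le1/4$, the optimal randomized ratio of integral vertex-weighted bipartite matching with batch arrivals is $1-\lambda/(1+\sqrt\lambda)^2$.
The same holds for block scheduling with hidden deadlines and arbitrary varying block sizes.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:rbar} and~\ref{thm:divupper}, the optimal ratio lies between $\Gamma$ and $\Delta$.
Both equal the stated value, by Theorem~\ref{thm:closed} and Proposition~\ref{prop:delta}.
\qed
\end{proof}

In \emph{batched AdWords}, a batch of queries arrives in each round.
Assigning a query to an advertiser in round $t$ earns $\delta_t$ times the smaller of its bid and its remaining budget.

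\begin{corollary}\label{cor:round}
For every constant rate $\lambda\in(0,1]$, randomized algorithms achieve the following ratios:
\begin{enumerate}
\item $(1-2/\sqrt B)\Delta$ for block scheduling with hidden deadlines and varying block sizes $B_t\ge B$;
\item $(1-2\sqrt\rho)\Delta$ for batched AdWords in which each bid is at most a $\rho$ fraction of the bidder's budget, where $\rho\le1$.
\end{enumerate}
In both problems, no algorithm has a ratio above $\Delta$.
\end{corollary}

\section{Discussion}

\subsubsection*{General Time-dependent Models}
Packet-specific decay costs nothing in our model.
The algorithms allow it, while the hard instances use a common discount.
The shape of the schedule does matter.
If $\delta_{t+1}/\delta_t\to1$, as under hyperbolic discounting, a profile can stay at $1$ until the schedule is almost flat.
The ratios then fall back to their undiscounted values $1/2$ and $1-1/e$.

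\subsubsection*{Restricted Constraints}
For integral bipartite matching with $\lambda>1/4$, we show only that the optimal ratio lies between $\Gamma$ and $\Delta$.
It would be interesting to know whether $\Delta$ is attainable there.
For a single slot with known deadlines, an algorithm has information that ours do not use, and we leave its optimal ratios open.

\subsubsection*{Computation}
Our results concern the lack of information about the future.
Each round requires maximizing a concave function over the convex hull of that round's feasible allocations, and we place no bound on the time needed to do so.

\appendix

\section{The Greedy Allocation}
For completeness, we justify the first row of Table~\ref{tab:ratios}.
The guarantee extends the greedy bound of~\cite{GY} to our model.

\begin{proposition}
For indivisible packets, arbitrary downward-closed families, and a constant rate $\lambda$, the optimal deterministic ratio is $1/(1+\lambda)$.
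\end{proposition}

\begin{proof}
Let $Greedy$ allocate a feasible set of maximum current value in each round.
Among the packets that the optimum allocates in round $t$, those still pending for $Greedy$ are worth at most what $Greedy$ earns in that round.
Every other packet of positive value was allocated by $Greedy$ earlier, and is now worth at most $\lambda$ times what $Greedy$ earned from it.
Hence the optimum is at most $1+\lambda$ times the utility of $Greedy$.

For the upper bound, offer one slot and two packets of value $1$.
If the algorithm allocates neither, end the instance.
Otherwise, only the packet it chose is eligible in round $2$, where its value is $\lambda$.
The algorithm earns $1$ and the optimum earns $1+\lambda$.
\qed
\end{proof}

\section{Proofs}\label{app:proofs}

\subsubsection*{Proof of Proposition~\ref{prop:delta}}
Let $\eta=1-\lambda$.
For a profile with $k$ rounds, let $H=\sum_{i<k}x_i$ and $Z_i=W(n_1,\dots,n_i,0)/(\lambda^{i-1}n_i)$.
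Then
\begin{equation}\label{eq:Z}
Z_1=1,\qquad Z_{i+1}=\frac1\lambda\left(\frac{Z_i}{1-x_i}-\eta\right)\ge\frac{Z_i}{1-x_i},
\qquad 1-\Delta=\sup\frac H{Z_k}.
\end{equation}
Deleting a round with $x_i=0$ leaves $H$ unchanged and does not increase $Z_k$.

\paragraph{Part I: Small Rates.}
For two rounds, $H/Z_2=\bigl(1/x_1+1/(\lambda(1-x_1))\bigr)^{-1}$, whose maximum is $\lambda/(1+\sqrt\lambda)^2$.

Fix $T\ge2$, and let $\varepsilon_T$ be the supremum over profiles with at most $T$ rounds.
It is attained, because $H/Z_k\to0$ when some $x_i$ with $i<k$ tends to $1$.
Take a maximizer with every $x_i>0$, and suppose it has $k\ge3$ rounds.
Put $z_0=1$, $z_i=Z_i/(1-x_i)$ for $1\le i<k$, and $z_k=1/\varepsilon_T$.
Then
\[
H-\varepsilon_TZ_k=k-1-\sum_{i=1}^k\frac{z_{i-1}-\eta}{\lambda z_i}
\]
has an interior local maximum in $z_1,\dots,z_{k-1}$.
Differentiating gives $z_{i+1}=z_i^2/(z_{i-1}-\eta)$ for $1\le i<k$.
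Since $z_1>1$, the sequence is increasing, and
\[
\frac1{\varepsilon_T}\ge z_3=\frac1{\lambda^2}\cdot\frac{z_1^4}{z_1-\eta}.
\]
If $\lambda\ge1/4$, then $z_1^4>1+4(z_1-1)\ge(z_1-\eta)/\lambda$.
The last fraction then exceeds $1/\lambda$, which is at least $\lambda(1+\sqrt\lambda)^2$ by the hypothesis.
If $\lambda<1/4$, it exceeds $1>\lambda(1+\sqrt\lambda)^2$.
In both cases $\varepsilon_T<\lambda/(1+\sqrt\lambda)^2$, contradicting the two-round value.
Thus two rounds are optimal for every $T$.

\paragraph{Part II: Rates Close to $1$.}
Let $u_i=\ln Z_i$, $d_i=u_{i+1}-u_i$, and $U=u_k$.
Let $w(u)=1-e^{-u}$ and $w_i=w(u_{i+1})$.
By~\eqref{eq:Z}, $x_i=1-e^{-d_i}/(1-\eta w_i)$.
Conversely, any sequence $0=u_1\le\dots\le u_k$ for which these $x_i$ are nonnegative defines a profile.
We can write
\[
\frac H{Z_k}=e^{-U}\Bigl(U-\sum_{i<k}\ell_i\Bigr),
\qquad
\ell_i=d_i-x_i=(d_i-1+e^{-d_i})+\frac{e^{-d_i}\eta w_i}{1-\eta w_i}.
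\]
Let $I=\int_0^1\sqrt{w(u)}\,du$.

To bound the supremum from below, take $U=1$ and $G(u)=\int_0^uw(s)^{-1/2}ds$.
Choose the $u_i$ so that $G$ has equal increments $h=(1+o(1))\sqrt{2\eta}$.
Since $w$ is increasing, $d_i\le h\sqrt{w_i}$.
Since it is concave and nonnegative, $w(u_i+s)\ge w_is/d_i$ for $0\le s\le d_i$, which gives $d_i\ge h\sqrt{w_i}/2$.
For small $\eta$ we therefore have $d_i\ge2\eta w_i\ge-\ln(1-\eta w_i)$, so $x_i\ge0$.
Moreover,
\[
\ell_i\le\frac{d_i^2}2+\frac{\eta w_i}{1-\eta}\le(2+o(1))\eta w_i .
\]
The Riemann sums $\sum_ihw_i$ tend to $\int_0^1w\,dG=I$.
Hence $\sum_i\ell_i\le(1+o(1))\sqrt{2\eta}\,I$, and $1-\Delta\ge1/e-(\kappa+o(1))\sqrt\eta$.

For the reverse inequality, take any profile whose value $H/Z_k$ is at least that of the one just constructed.
The function $Ue^{-U}$ has its unique maximum $1/e$ at $U=1$, and $\ell_i\ge d_i-1+e^{-d_i}\ge0$.
So, uniformly over such profiles, $U\to1$ and $\max_id_i\to0$ as $\eta\to0$.
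By the AM--GM inequality and the monotonicity of $w$,
\[
\sum_i\ell_i\ge(1-o(1))\sum_i\left(\frac{d_i^2}2+\eta w_i\right)\ge(1-o(1))\sqrt{2\eta}\sum_id_i\sqrt{w_i}\ge(1-o(1))\sqrt{2\eta}\,I .
\]
Therefore $H/Z_k\le1/e-(\kappa-o(1))\sqrt\eta$.
\qed

\subsubsection*{Proof of Corollary~\ref{cor:round}}
We use standard independent rounding.
Let $\xi_i\in[0,\rho]$ be independent, with $\rho\le1$, and suppose that $L=\sum_i\xi_i$ has mean at most $1$.
Then
\[
\min\{1,1/L\}\ge1-(L-1)^+\ge1-\rho-(L-\xi_i-1)^+ .
\]
The variable $L-\xi_i$ is independent of $\xi_i$, with mean at most $1$ and variance at most $\rho$.
Thus $\E[(L-\xi_i-1)^+]\le\sqrt\rho$, and
\begin{equation}\label{eq:round}
\E\bigl[\xi_i\min\{1,1/L\}\bigr]\ge(1-2\sqrt\rho)\E[\xi_i].
\end{equation}

\paragraph{Blocks.}
Simulate $DBAR$ with $X_t=\{x\ge0:\sum_jx_j\le B_t\}$.
Each packet draws an independent uniform threshold in $(0,1)$, and is \emph{called} in the round in which its total fractional allocation first reaches the threshold.
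Allocate all called packets, or a uniformly random set of $B_t$ of them if there are more.
In round $t$, packets are called independently with probabilities $x_j(t)$.
Apply~\eqref{eq:round} to the call indicators divided by $B_t$.
It shows that packet $j$ is allocated in round $t$ with probability at least $(1-2/\sqrt B)x_j(t)$.

\paragraph{AdWords.}
Treat advertiser $j$ as a packet whose value $v_j(t)$ is $\delta_t$ times its budget, and measure its bids as fractions of that budget.
Let $X_t$ be the downward closure of the vectors of total bids produced by fractional assignments of the batch.
The amounts paid under any offline assignment form a feasible divisible allocation.

Simulate $DBAR$, and assign the queries independently according to a fractional assignment whose vector dominates $x(t)$.
Let $L_j(t)$ be the total bid assigned to $j$ by the end of round $t$, so that $\E[L_j(t)]\ge\sum_{i\le t}x_j(i)$.
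Scale the bids down to make this an equality, and sum~\eqref{eq:round} over the queries.
This gives
\[
\E\bigl[\min\{1,L_j(t)\}\bigr]\ge(1-2\sqrt\rho)\sum_{i\le t}x_j(i).
\]
With $v_j=0$ after the last round, the revenue from $j$ is $\sum_t(v_j(t)-v_j(t+1))\min\{1,L_j(t)\}$.
The coefficients are nonnegative, so the expected revenue is at least $(1-2\sqrt\rho)\sum_tv_j(t)x_j(t)$.

\paragraph{Upper Bounds.}
By the observation after~\eqref{eq:Z}, it suffices to use profiles with every $x_i>0$ in Theorem~\ref{thm:divupper}.
Taking $N$ large makes every block size at least $B$.
For AdWords, give each packet a unit budget and split each arriving vertex into $m\ge1/\rho$ queries with bids $1/m$.
Any assignment of these queries induces a fractional matching of the same utility, so the bound $\Delta$ applies.
\qed

\end{document}
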